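\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Undecidable reachable sets]{Undecidable reachable sets for non-convex Hamiltonians close to $|p|$ in dimension three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the range of the viscosity operator at time $T$ for positively homogeneous Hamiltonians $H$ that are close to $|p|$ in Lipschitz norm. When $H$ is convex, this range is described by an interior ball condition on the sublevel sets. We prove that in dimension $N\ge3$ there is no local description as soon as some linear function supports $H$ along exactly two half-lines. This assumption is dense among the non-convex Hamiltonians of the class, and holds on an open dense set of the non-convex $C^2$ ones. For every such $H$, it is undecidable whether a periodic target, assembled from a suitable fixed finite list of functions, is reachable. Some reachable periodic targets have no periodic initial condition, and the problem for compactly supported targets is NP-hard. For an explicit analytic family of Hamiltonians, undecidability begins exactly where convexity ends.
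\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the initial-value problem
\begin{equation}\label{HJ}
\begin{cases}
\partial_tu+H(\nabla_xu)=0&\text{in }(0,T)\times\R^N,\\
u(0,\cdot)=u_0\in\Lip(\R^N),
\end{cases}
\end{equation}
with $H$ continuous and positively homogeneous of degree one. The sublevel sets of the viscosity solution \cite{CL} are fronts that advance with speed $H(n)$ in the direction of their normal $n$. Write $S_T^+u_0=u(T,\cdot)$. The \emph{reachable set} is
\[
\cR_T:=\{S_T^+u_0\ :\ u_0\in\Lip(\R^N)\}.
\]
To ask whether $u_T\in\cR_T$ is to ask whether an observed family of fronts can come from any initial state. This is the first step of the inverse design problem, surveyed in \cite[Section 3.3]{Ren}.

For convex Hamiltonians the question has a complete answer. A target is reachable if and only if solving the equation backward and then forward returns it \cite{BCJS,EZ1}. Esteve-Yag\"ue and Zuazua \cite{EZ2} turned this into a geometric criterion that needs no smoothness of $H$. For $H(p)=|p|$, it says that every sublevel set of $u_T$ is a union of closed balls of radius $T$. For any other convex homogeneous $H$, \cite[Theorem 1]{EZ2} gives the same condition, with balls replaced by translates of $TW$, where
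\[
W:=\{x\ :\ p\cdot x\le H(p)\ \ \forall p\in\R^N\}
\]
is the Wulff shape. Criteria are also known for convex Hamiltonians and fluxes that depend on $x$ \cite{CPS,AT}. For non-convex scalar conservation laws in one dimension, there are partial results in \cite{ADM}.

Non-convex speeds are common in crystal growth, where they produce the edges of the Wulff shape \cite{OM}, and in differential games. One would like to know what replaces the interior ball condition for them. We show that, for $N\ge3$ and typical non-convex speeds close to the isotropic one, it cannot be replaced by any local condition or by any algorithm.

\subsection{Undecidability of the reachable set}

We make two assumptions. The first is
\begin{equation}\label{H1}
H(\lambda p)=\lambda H(p)\quad(\lambda\ge0),\qquad \Lip\big(H-|\cdot|\big)\le\eps .
\end{equation}
The second is that $H$ has a double tangent:
\begin{equation}\label{H2}
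\begin{array}{c}
\text{there is $v\in\R^N$ such that $H(p)\ge p\cdot v$ for all $p$,}\\
\text{with equality on exactly two half-lines issuing from the origin.}
\end{array}
\end{equation}
Assumption \eqref{H2} implies that $H$ is not convex. It is the usual way in which an edge forms on $W$, and it is generic by Proposition \ref{prop:generic} below.

To speak of algorithms we need targets that are specified by finite data.

\begin{definition}
An \emph{alphabet} consists of a lattice $\Lambda\cong\Z^N$ in $\R^N$ and finitely many compactly supported Lipschitz functions $\phi_0=0,\phi_1,\dots,\phi_M$. A \emph{pattern} is a map $\pi:\Lambda\to\{0,\dots,M\}$, and its target is
\[
u_\pi(x):=\sum_{k\in\Lambda}\phi_{\pi(k)}(x-k).
\]
The pattern is \emph{periodic} if it is invariant under $m\Lambda$ for some integer $m\ge1$, and \emph{finite} if it vanishes outside a finite set. In both cases it is given as a finite array of symbols.
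\end{definition}

Recall that a \emph{Wang tile} is a unit square with coloured sides. A finite set of tiles \emph{tiles the plane} if copies of its tiles can be placed on the cells of $\Z^2$ so that adjacent colours match. Berger \cite{Be} proved that this property is undecidable, and that some sets tile the plane but admit no doubly periodic tiling.

\begin{theorem}\label{thm:main}
For every $N\ge3$ there is $\eps_N>0$ with the following property. Let $H$ satisfy \eqref{H1} with $\eps=\eps_N$ and \eqref{H2}, and let $T>0$. Then there are an alphabet and an algorithm which transforms any finite set of Wang tiles into a periodic pattern $\pi$, with $-1\le u_\pi\le0$, such that:
\begin{enumerate}[label=(\roman*)]
\item if the set tiles the plane, then $u_\pi\in\cR_T$;
\item if it does not, then $\inf_{\varphi\in\cR_T}\|u_\pi-\varphi\|_\infty=1/2$.
\end{enumerate}
In particular, no algorithm decides which periodic patterns have a reachable target.
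\end{theorem}

\begin{remark}\label{rmk:convex}
\begin{enumerate}[label=(\roman*)]
\item The alphabet depends on $H$ and $T$, but it is fixed, and the input contains no real numbers. If $H$ is convex and homogeneous, the same problem is decidable for every alphabet, for both periodic and finite patterns. Indeed, the criterion of \cite{EZ2} at a point $x$ involves $u_\pi$ only on $x+T(W-W)$. It therefore amounts to avoiding a finite list of local subpatterns.
\item In case (ii) of the theorem, no reachable function approximates $u_\pi$ better than the constant $-1/2$. Hence the uniform distance from $u_\pi$ to $\cR_T$ cannot be computed with an error smaller than $1/4$.
\end{enumerate}
\end{remark}

\subsection{Structural properties of the reachable set}

The same construction has consequences that do not refer to undecidability.

\begin{theorem}\label{thm:structure}
Under the assumptions of Theorem \ref{thm:main}, and with the same alphabet, the following statements hold.
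\begin{enumerate}[label=(\roman*)]
\item For every $R>0$ there is a compactly supported Lipschitz target which coincides on each ball of radius $R$ with some element of $\cR_T$, but lies at uniform distance $1/2$ from $\cR_T$.
\item There is a periodic pattern $\pi$ with $u_\pi\in\cR_T$ such that no solution $u_0$ of $S_T^+u_0=u_\pi$ is invariant under a finite-index subgroup of $\Lambda$.
\item Deciding whether $u_\pi\in\cR_T$ for finite patterns $\pi$ is NP-hard.
\end{enumerate}
\end{theorem}

By (i), $\cR_T$ is not described by a differential inequality, or by touching the sublevel sets with a family of uniformly bounded shapes. Nor is it the set of fixed points of a finite composition of forward and backward viscosity operators, since these have a finite speed of propagation.

The next result shows that \eqref{H2} excludes few non-convex Hamiltonians.

\begin{proposition}\label{prop:generic}
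Among the non-convex homogeneous Hamiltonians with $\Lip(H-|\cdot|)<\eps_N$, those satisfying \eqref{H2} are dense in Lipschitz norm. Among the ones that are $C^2$ on the unit sphere, they contain an open dense set for the $C^2$ topology.
\end{proposition}

For the following analytic anisotropies, the transition can be located exactly.

\begin{corollary}\label{cor:example}
Let $N\ge3$, $k\ge2$, $0\le a\le\eps_N/(k+1)$ and
\[
H(p)=|p|+a\,|p|^{1-k}\operatorname{Re}(p_1+ip_2)^k .
\]
If $a\le1/(k^2-1)$, then $H$ is convex, and reachability of periodic patterns is decidable for every alphabet. If $a>1/(k^2-1)$, the conclusions of Theorems \ref{thm:main} and \ref{thm:structure} hold. Both cases occur when $k$ is large.
\end{corollary}

\subsection{Method and related work}

When $H$ is convex, the front issued from a union of two sets is the union of the two fronts. Under \eqref{H2}, two nearby seeds together reach a point in the direction $v$ that neither reaches alone. A target in which this point is not reached forces a choice between the seeds. We arrange that this choice matters only at two other points, each of which must be reached by one of several fronts. The main difficulty is that the target must be \emph{exactly} the same for all admissible choices, while every Lipschitz initial condition, however irregular, must encode one of them.

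The closest results known to me are discrete. Salo and T\"orm\"a \cite{ST} encoded tiling problems in preimages under Conway's Game of Life, and obtained analogues of the undecidability statement and of Theorem \ref{thm:structure}(ii)--(iii). Undecidability has also been proved for trajectories of specially constructed solutions of fluid equations \cite{CMPP}. Our combinatorial gadgets are those of the constraint logic of Hearn and Demaine \cite{HD}, and we use Lichtenstein's crossover \cite{Li}. The explicit solutions of Lemma \ref{lem:glue} are built from Hopf's formula \cite{BE}.

The paper is organized as follows. Section \ref{sec:HJ} states the encoding result, Proposition \ref{prop:encode}, and proves the facts about \eqref{HJ} that it needs. Section \ref{sec:balls} constructs a configuration of Euclidean balls. Section \ref{sec:encode} perturbs it to prove Proposition \ref{prop:encode}, and Section \ref{sec:proofs} deduces the results stated above. Section \ref{sec:concl} lists some open questions.

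\section{Hamilton-Jacobi equations}\label{sec:HJ}

\subsection{Reachable set and networks}

Let $\mathbb H$ be the honeycomb graph. Its vertices are \emph{even} or \emph{odd}, according to its bipartition. The group $\Z^N$ acts by translations on $\mathbb H\times\Z^{N-2}$, a disjoint union of copies of $\mathbb H$.

A \emph{network} $\cG$ is a subgraph of $\mathbb H\times\Z^{N-2}$ in which each edge is labelled \emph{light} or \emph{heavy}, and each vertex has one of three types. Given an orientation of the edges:
\begin{itemize}
\item an \emph{idle} vertex is always satisfied;
\item a \emph{clause} is satisfied if at least one edge points to it;
\item a \emph{fork}, which has one heavy and two light edges, is satisfied if the heavy edge or both light edges point to it.
\end{itemize}
The orientation is \emph{admissible} if it satisfies every vertex.

\begin{proposition}\label{prop:encode}
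Under the assumptions of Theorem \ref{thm:main}, there are a realization of $\mathbb H\times\Z^{N-2}$ in $\R^N$, periodic under a lattice $\Lambda\cong\Z^N$, and a map $\cG\mapsto u_\cG\in\Lip(\R^N;[-1,0])$ with these properties.
\begin{enumerate}[label=(\roman*)]
\item The map commutes with the translations in $\Lambda$. The value $u_\cG(x)$ depends only on the part of $\cG$ within a fixed distance of $x$, and is $0$ if that part is empty.
\item If $\cG$ has an admissible orientation, then $u_\cG\in\cR_T$.
\item If $\|S_T^+u_0-u_\cG\|_\infty<1/2$, then $\cG$ has an admissible orientation. It can be chosen invariant under all the translations in $\Lambda$ that preserve $\cG$ and $u_0$.
\end{enumerate}
\end{proposition}

\subsection{Preliminaries}

By scaling we take $T=1$. We assume $\eps\le1/10$, and $o(1)$ always denotes a quantity that tends to zero with $\eps$, uniformly in $H$. Balls $B(x,r)$ are open, and $h_D$ is the support function of $D$. Set
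\[
\Sigma:=\{H=1\},\qquad\gamma(x):=\max_{p\in\Sigma}p\cdot x,\qquad \cN(x):=\{p\in\Sigma\ :\ p\cdot x=\gamma(x)\}.
\]
Then $W=\{\gamma\le1\}$ and $\partial\gamma(x)=\conv\cN(x)$. By \eqref{H1},
\begin{equation}\label{near}
\overline{B(0,1-\eps)}\subset W\subset\overline{B(0,1+\eps)},\qquad p=\frac x{|x|}+o(1)\quad\text{for }p\in\partial\gamma(x),\ x\ne0 .
\end{equation}
Assumption \eqref{H2} says that $\gamma(v)=1$ and that $\cN(v)$ consists of two points $q_+$ and $q_-$. They are linearly independent, and
\begin{equation}\label{strict}
H(p)>p\cdot v\qquad\text{for }p=aq_++bq_-,\quad a,b>0 .
\end{equation}

We use the comparison principle and the stability of viscosity solutions. We also use that a continuous non-decreasing function of a solution is a solution, since $H$ is homogeneous (see \cite{Gi}). If $D$ is compact and convex, $\min_{x-tD}u_0$ solves the equation with Hamiltonian $h_D$. As $h_W\le H$, comparison gives
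\begin{equation}\label{comp}
u(t+s,x)\le\min_{x-sW}u(t,\cdot),\qquad\text{and}\qquad u(1,x)\ge\min_{x-D}u_0\quad\text{if }h_D\ge H .
\end{equation}

\begin{lemma}\label{lem:barrier}
Let $c,\rho>0$, and let $\eps$ be small in terms of $c$ and $\rho$. If $p_0,\dots,p_N\in\Sigma$ have mutual distances at least $c$, then
\[
D:=\{a\ :\ |a|\le1+\rho,\ \ p_i\cdot a\le1\ \ \forall i\}
\]
satisfies $h_D\ge H$.
\end{lemma}

\begin{proof}
Fix $r>0$ small in terms of $c$ and $\rho$, and let $|p|=1$. If $p$ makes an angle at least $r$ with every $p_i$, then $(1+\eps)p\in D$ for small $\eps$, so $h_D(p)\ge H(p)$.

Otherwise write $p=\cos\phi\,n+\sin\phi\,e$, with $n=p_i/|p_i|$, $e\perp n$ a unit vector and $0\le\phi<r$. The point $a=H(n)n+(\sin\phi+\eps)e$ satisfies $p_i\cdot a=1$, and belongs to $D$ if $r$ and $\eps$ are small. Comparing $H-|\cdot|$ at $p$ and at $\cos\phi\,n$ gives
\[
H(p)\le1+(H(n)-1)\cos\phi+\eps\sin\phi\le H(n)\cos\phi+\sin^2\phi+\eps\sin\phi=p\cdot a .\qedhere
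\]
\end{proof}

For a compact convex set $P$, put
\[
\tau_P(x):=\max_{p\in\Sigma}\big(p\cdot x-h_P(p)\big).
\]
This function is convex, and $\tau_P\le\gamma(\cdot-\xi)$ for every $\xi\in P$, with equality if $P=\{\xi\}$. The next lemma says that fronts issued from small, well separated convex sets do not interact before time $2$.

\begin{lemma}\label{lem:glue}
Let $c>0$, and let $\eps$ be small in terms of $c$. Let $Y\subset\R^N$ be a non-empty $c$-separated set, let $P_y\subset B(y,\eps)$ be compact and convex for $y\in Y$, and put $\tau=\min_y\tau_{P_y}$. For $0<\kappa<1$ set $\beta(s)=\min\{1,s_+/\kappa\}$. Then $S_1^+(\beta\circ\tau)=\beta\circ(\tau-1)$.
\end{lemma}

\begin{proof}
It suffices to show that $H(\nabla\tau)=1$ in the viscosity sense in $\{0<\tau<2\}$, for then $\beta(\tau(x)-t)$ is a solution for $0<t<1$. Fix $x$ in this set. Let $P_1,\dots,P_m$ be the sets attaining the minimum at $x$.

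If $p\in D^-\tau(x)$, then $p\in\partial\tau_{P_1}(x)$, so $p$ is a convex combination of maximizers in the definition of $\tau_{P_1}(x)$. The convexity of $h_{P_1}$ and homogeneity give
\[
\tau(x)\le p\cdot x-h_{P_1}(p)\le H(p)\tau(x),
\]
whence $H(p)\ge1$.

Now let $p\in D^+\tau(x)$, and choose a maximizer $q_i\in\Sigma$ for each $\tau_{P_i}(x)$. Then $\min_iq_i\cdot e\le p\cdot e$ for every $e$, so $p=\sum t_iq_i$ is a convex combination. If $m=1$, then $H(p)=1$. If $m\ge2$, all the corresponding points $y_i$ are at distance $\tau(x)+o(1)$ from $x$. Hence $\tau(x)\ge c/3$ and $q_i=(x-y_i)/\tau(x)+o(1)$. It follows that $|q_i||q_j|-q_i\cdot q_j\ge c^2/9$ for $i\ne j$. With $Z=\sum_{i\ne j}t_it_j$, we obtain
\[
\sum t_i|q_i|-|p|\ge\frac{c^2}{27}Z,\qquad\sum t_i|q_i-p|\le3Z .
\]
By \eqref{H1}, $1-H(p)=\sum t_i(H(q_i)-H(p))\ge(c^2/27-3\eps)Z\ge0$.
\end{proof}

Very close seeds, in contrast, do interact. The following lemma is where non-convexity enters the proof.

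\begin{lemma}\label{lem:synergy}
Let $\delta_n\to0^+$ and $\xi^n_\pm\to\xi_\pm$, where $q_+\cdot\xi_+>0$ and $q_-\cdot\xi_->0$. Let $u^n$ be solutions of \eqref{HJ} with $u^n(0,\delta_n\xi^n_\pm)\le0$ for both signs. Then $u^n(1,v)\le0$ for all large $n$.
\end{lemma}

\begin{proof}
Let $U$ be the solution with $U(0,x)=\min_\pm|x-\xi_\pm|$. By \eqref{comp}, $U(t,tv+\zeta)$ decreases, as $t\to\infty$, to a Lipschitz function $\Phi(\zeta)\ge0$. It vanishes at $\xi_\pm$ and, by stability, solves $H(\nabla\Phi)=v\cdot\nabla\Phi$.

Again by \eqref{comp}, $\Phi$ is non-increasing along every direction in $W-v$. These directions generate a cone whose closure is $\{\zeta:q_\pm\cdot\zeta\le0\}$. Therefore $\Phi$ depends only on the two quantities
\[
a_\pm(\zeta):=q_\pm\cdot(\xi_\pm-\zeta),
\]
and is non-increasing in each. Since $\Phi(\xi_\pm)=0$, the restriction of $\Phi$ to the quadrant $\{a_+,a_-\ge0\}$ has compact support in these variables.

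Suppose that $a_+a_-\Phi$ has a positive maximum $m$ on the quadrant. Then $m/(a_+a_-)$ touches $\Phi$ from above at an interior point. Its gradient is a combination of $q_+$ and $q_-$ with positive coefficients, which contradicts \eqref{strict}. So $\Phi=0$ on the quadrant. In particular $\Phi(sv)=0$ for $s=\min_\pm q_\pm\cdot\xi_\pm>0$.

The function $\tilde u(t,x)=u^n(\delta_nt,\delta_nx)$ is a solution. For large $n$, \eqref{comp} shows that $\tilde u(s,\cdot)\le0$ on both balls $B(\xi_\pm,s/2)$. Hence $\tilde u(s,\cdot)\le K_n(U(0,\cdot)-s/2)_+$ for some constant $K_n$. By comparison,
\[
\tilde u(t,tv)\le K_n\big(U(t-s,(t-s)v+sv)-s/2\big)_+ .
\]
The right-hand side vanishes for all $t$ beyond a value independent of $n$. Take $t=1/\delta_n$.
\end{proof}

\section{A configuration of unit balls}\label{sec:balls}

This section is purely Euclidean, and all its constants depend only on $N$.

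\subsection{Balls centred at the vertices of a simplex}

Let $y_0,\dots,y_N$ be unit vectors forming a simplex, with $\sum\lambda_my_m=0$, $\lambda_m>0$ and $\sum\lambda_m=1$. The \emph{tip} $z_j$ is the mirror image of the origin in the hyperplane through the $y_m$, $m\ne j$. We assume that $|z_j|<1$ for all $j$. Fix an index $i$ and put, for $j\ne i$,
\[
n=-y_i,\qquad d_j=z_j-y_i,\qquad a_j=1-y_i\cdot y_j,\qquad\mu_j=2\lambda_j/|z_j|^2 .
\]
Call a point \emph{uncovered} if it lies in none of the balls $B(y_m,1)$.

\begin{lemma}\label{lem:simplex}
\begin{enumerate}[label=(\alph*)]
\item Each $z_j$ is a limit of points at distance greater than $1$ from every $y_m$. If $j\ne i$, it is also a limit of points at distance $1$ from $y_i$ and greater than $1$ from the other $y_m$.
\item The balls $B(z_j,1)$ cover $\overline{B(0,1)}\setminus\{y_0,\dots,y_N\}$.
\item The unit vectors $d_j$ form a basis in which $n$ has positive coordinates. The sum of the coordinates of a vector $p$ is
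\begin{equation}\label{ell}
\ell(p)=\frac{\sum_{j\ne i}\mu_j\,p\cdot(y_j-y_i)}{\sum_{j\ne i}\mu_ja_j-1}.
\end{equation}
\item Let $p$ be a unit vector in the convex cone generated by the $d_j$ and a set $K$. If $p\cdot k<\ell(k)$ for all $k\in K$ and $y_i+p$ is uncovered, then $p$ is $n$ or one of the $d_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m\ne j$ we have $|z_j-y_m|=1$, that is, $z_j\cdot y_m=|z_j|^2/2$. The relation $\sum\lambda_my_m=0$ then gives $z_j\cdot(y_j-y_m)=-|z_j|^2/(2\lambda_j)$. In particular $|z_j-y_j|>1$. The vectors $z_j-y_m$, $m\ne j$, are linearly independent, so (a) follows from the inverse function theorem.

A unit vector $x$ which is not a vertex, and lies in the cone over the facet opposite to $y_j$, is strictly beyond the hyperplane of that facet. Hence $|x-z_j|<|x|=1$. Since $0\in B(z_j,1)$, convexity gives (b).

For $p=\sum c_jd_j$, with $\ell=\sum c_j$, the identities above yield
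\[
p\cdot(y_j-y_i)=a_j\ell-c_j/\mu_j .
\]
Moreover $\sum\mu_ja_j>2\sum\lambda_ja_j=2$. Multiplying by $\mu_j$ and summing, we get \eqref{ell} and the linear independence of the $d_j$. For $p=n$ we find $\ell>1$ and $c_j=\mu_ja_j(\ell-1)>0$. This proves (c).

For a unit vector $p$, the same identity reads
\begin{equation}\label{dist}
|y_i+p-y_j|^2-1=2a_j(1-\ell(p))+2c_j/\mu_j .
\end{equation}
Let $p$ be as in (d), and not one of the $d_j$. Every generator $g$ of the cone satisfies $p\cdot g<\ell(g)$, so $1=p\cdot p<\ell(p)$. By \eqref{dist}, all the $c_j$ are positive. Thus $p$ is interior to the cone $\Gamma_0$ generated by the $d_j$.

Let $V$ be the set of unit vectors $p$, other than $n$ and the $d_j$, for which $y_i+p$ is uncovered. The last argument, with $K=\emptyset$, shows that $V$ does not meet $\partial\Gamma_0$. The inversion $x\mapsto2x/|x|^2$ maps $y_i+V$ onto the $(N-1)$-simplex
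\[
\{x\ :\ x\cdot y_i=1,\ \ x\cdot y_m\le1\ \ \forall m\}
\]
with its vertices removed, so $V$ is connected. It contains $-n\notin\Gamma_0$. Therefore $V\cap\Gamma_0=\emptyset$, which proves (d).
\end{proof}

\subsection{The periodic configuration}

A \emph{port} is a pair formed by an edge of $\mathbb H$ and one of its endpoints.

\begin{lemma}\label{lem:config}
Let $N\ge3$. There are a unit vector $\theta\perp e_1$, a doubly periodic realization of $\mathbb H$ in $\R^N$, and a discrete periodic set of \emph{sites}, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each vertex $w$ has $N+1$ sites $w+y_m$, its \emph{terminals}, and one further site, its \emph{cap}. The $y_m$ are as in Lemma \ref{lem:simplex}, depend only on the parity of $w$, and have $|z_j|<1/10$. The terminals with $m=1,2,3$ correspond to the three edges at $w$. Each of them is shared with the other endpoint, and is called the \emph{node} of the edge. Every site other than the terminals of $w$ is at distance greater than $1$ from $w$ and from each $w+z_j$.
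\item The edge with node $y$ has $N+1$ sites $y+\theta+f_l$, its \emph{guards}, where the unit vectors $f_l$ positively span $\R^N$. Every site other than $y$ and these guards is at distance greater than $1$ from $y+\theta$.
\item Consider a port with vertex $w$ and node $y=w+y_i$, and define $n$, $d_j$ as above. There is a closed pointed convex cone $\Gamma$, containing the $d_j$ and with $n,\theta$ in its interior, such that the following holds. If $p\in\Gamma$ is a unit vector, and $y+p$ is at distance at least $1$ from the terminals and cap of $w$ and from the guards of the edge, then $p$ is $n$, $\theta$ or one of the $d_j$.
\item The two ports of each edge can be named $+$ and $-$ so that $\pm d_j\cdot e_1>1/3$ at the port $\pm$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a flat model.} In the plane $\Pi$ spanned by $e_1,e_2$, let
\[
\omega_0=e_2,\qquad\omega_1=e_1,\qquad\omega_{2}=\tfrac12(-e_1+\sqrt3e_2),\qquad\omega_{3}=\tfrac12(-e_1-\sqrt3e_2),
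\]
and let $\omega_4,\dots,\omega_N$ be further distinct unit vectors. Let $J$ be the reflection $x_1\mapsto-x_1$. It sends $\omega_1,\omega_2,\omega_3$ to $-\omega_1,-\omega_3,-\omega_2$. Draw $\mathbb H$ in $\Pi$ with edges of length $2$, parallel to these vectors. Give even vertices the terminals $w+\omega_m$ and odd vertices the terminals $w+J\omega_m$, so that the nodes are the midpoints of the edges.

Put $\theta=\sin\alpha\,e_2+\cos\alpha\,e_3$, where $0<\alpha<1/10$ and $2\sin\alpha$ is less than the least distance between terminals. For an edge with unit normal $\omega^\perp$ in $\Pi$, choose positively spanning unit vectors $f_l$ within $1/10$ of $\{\pm\omega^\perp\}$. For instance, take $\omega^\perp$ and the vertices of a small simplex around $-\omega^\perp$. The cap of $w$ is $w+\theta+\eta e_3$, with $\eta>0$ to be chosen.

These sites are distinct. A site that is not a terminal of $w$ is at distance greater than $1$ from $w$. For terminals this holds because the vertices are at least $2$ apart. For caps it is clear, and for guards the distance is at least $\sqrt3-1/5$.

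The last assertion of (b) also holds. For a terminal $x\ne y$ we have
\[
|y+\theta-x|^2\ge1+|y-x|\,(|y-x|-2\sin\alpha)>1 .
\]
For a cap, the squared distance to $y+\theta$ is at least $1+\eta^2$. For a guard of another edge the distance is at least $3/2-1/10$, since $y'\pm\omega'^\perp$ is at distance at least $3/2$ from every node other than $y'$.

Choose $r_0>0$ so that the unit balls around the guards cover the punctured ball of radius $r_0$ around $y+\theta$. At a port, consider the arc of unit vectors $p=an+b\theta$ with $a,b\ge0$. Away from its endpoints we have $a+b>1$, and
\[
|p-n-\theta|^2=1-2(a+b-1)(1+n\cdot\theta)<1 .
\]
Also $n\cdot\theta\le\frac{\sqrt3}2\sin\alpha$. By compactness we can fix $\eta$ so small that every $p$ on the arc satisfies one of the conditions
\begin{equation}\label{three}
p\cdot\theta<0.9\sin\alpha,\qquad|p-\theta|<r_0,\qquad|p-n-\theta-\eta e_3|<1 .
\end{equation}
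The third one says that $y+p$ lies in the unit ball around the cap.

\emph{Step 2: a thin simplex.} Choose positive numbers $k_m$ with $\sum_{m=1}^Nk_m\omega_m=0$. Choose $\omega_m'\in\operatorname{span}(e_4,\dots,e_N)$ such that $\sum k_m\omega'_m=0$ and the vectors $\omega_m+\omega_m'$ span $e_3^\perp$. When $N=3$, take $\omega'_m=0$. For $0<t'\ll t\ll1$, let $y_0,\dots,y_N$ be the normalizations of
\[
\omega_0+te_3,\qquad\omega_m+t\omega_m'-t'e_3\quad(1\le m\le N).
\]
For $t'=0$ they form a simplex with the origin in the relative interior of the facet opposite to $y_0$. For small $t'>0$, the origin is interior to the simplex.

Each facet has at least three vertices, which are close to three distinct points of the unit circle of $\Pi$. An affine combination of them is close to the origin. Hence all the tips tend to $0$ as $t\to0$.

When $t'\to0$ with $t$ fixed, $\lambda_0$ tends to zero and $|z_0|$ is comparable to $\lambda_0$. So $\mu_0\to\infty$, while the other $\mu_j$ stay bounded. By \eqref{ell}, for $i=1,2,3$ the functional $\ell$ can thus be made as close as we wish to
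\[
k\longmapsto\frac{k\cdot(\omega_0-\omega_i)}{1-\omega_0\cdot\omega_i}.
\]
The value of this functional at $\theta$ is $\sin\alpha$.

\emph{Step 3: conclusion.} Use the vectors $y_m$ at even vertices and $Jy_m$ at odd ones, noting that $J$ fixes $\theta$ and $e_3$. Reposition the vertices so that nodes are still shared. This is possible because any three edge vectors give a periodic realization of $\mathbb H$. The result is a small deformation of the flat model, so the strict inequalities of Step 1 persist. This gives (a) and (b). It also gives (d), since $|n\cdot e_1|\ge1/2$ in the flat model, with opposite signs at the two ports.

Let $\Gamma$ be generated by the $d_j$ and $K=\overline{B(\theta,r)}$. If $r$ and $t$ are small, $\Gamma$ is pointed and its unit vectors are close to the arc of Step 1. They therefore satisfy one of the open conditions \eqref{three}. In the first case $p\cdot k<\ell(k)$ on $K$, and Lemma \ref{lem:simplex}(d) applies. In the second case, either $p=\theta$ or $y+p$ is covered by a guard. In the third it is covered by the cap. This proves (c).
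\end{proof}

\section{Proof of Proposition \ref{prop:encode}}\label{sec:encode}

The constants are chosen in three stages. The radii $\rho_0,\rho_1,\rho_2$ and the length $L$ below depend only on $N$. Then $\eps=\eps_N$ is taken small. The remaining constants may depend on $H$, and the last of them is a scale $\delta$. None depends on the network.

\subsection{Adapting the configuration to $H$}

Since $(q_+-q_-)\cdot v=0$, after a rotation we may assume that
\[
v=|v|\theta,\qquad q_+-q_-=2g\,e_1,\quad g>0 .
\]
By \eqref{near}, $v$ and $q_\pm$ are $\theta+o(1)$, and $g=o(1)$.

For each parity of the vertex, we shall choose points $b_m\in\partial W\cap B(-y_m,2\eps)$ and move the terminals to $w-b_m$. The vertices are repositioned as in Step 3 above, and the caps move with them. The guards of the edge with node $y$ are moved to $y+v-f_l'$, where $f'_l=-f_l/\gamma(-f_l)\in\partial W$. Relative positions of nearby sites change by $o(1)$. We place parallel copies of this configuration at distance $100$ from each other, along $N-2$ directions orthogonal to its plane. This defines the lattice $\Lambda$.

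For the terminal of index $i$, let $O=\bigcup_{j\ne i}B(d_j,\rho_0)$. Fix $\rho_0<\frac14\min|z_j|$ so small that the following hold.
\begin{itemize}
\item In the Euclidean configuration, $w+y_i+\overline O$ is at distance greater than $1$ from all sites other than the terminals of $w$.
\item On $\overline O$ we have $p\cdot n>1/2$, and also $\pm p\cdot e_1>1/4$ if the terminal is a port $\pm$.
\item For some $c>0$, all small $\eps$ and all $|\zeta|\le2\rho_0$,
\begin{equation}\label{surround}
\min_m\gamma(b_m+\zeta)\le1-c|\zeta|,\qquad\min_l\gamma(f_l'+\zeta)\le1-c|\zeta| .
\end{equation}
\end{itemize}
To obtain \eqref{surround}, use $\gamma(b+\zeta)\le\gamma(b)+p\cdot\zeta$ for $p\in\partial\gamma(b+\zeta)$, together with \eqref{near} and the fact that both families positively span $\R^N$.

Call $x\in\partial W\cap O$ \emph{free} if $\gamma(x-b_i+b_m)\ge1$ for all $m\ne i$. Call it \emph{strictly free} if all these inequalities are strict. Writing $y=w-b_i$, the \emph{margin} of such an $x$ is the positive number $\min_{y'}\gamma(y+x-y')-1$, where $y'$ runs over the other sites. Let $\cV$ be the closure of the union of the sets $\cN(x)$ over all strictly free $x$. The sets $O$ and $\cV$ depend on $i$ and on the parity of $w$.

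\begin{lemma}\label{lem:baire}
The $b_m$ can be chosen so that $\gamma$ is differentiable at each of them and, for every terminal, $\cN(x)\subset\cV$ for all free $x$.
\end{lemma}

\begin{proof}
The differentiability points of $\gamma$ form a dense $G_\delta$ subset of $\partial W$. Fix $i$, a closed rational ball $B\subset\R^N$ and a closed rational ball $B'\subset O$. The set $X=\{x\in\partial W\cap B':\cN(x)\cap B\ne\emptyset\}$ is compact. If it is not empty, consider the continuous function
\[
F(b_0,\dots,b_N)=\max_{x\in X}\ \min_{m\ne i}\gamma(x-b_i+b_m).
\]
We claim that the closed set $\{F=1\}$ has empty interior.

Let $x$ be a maximizer, and let $m$ be such that $x':=x-b_i+b_m\in\partial W$. Since $\rho_0\le|x-b_i|\le1/2$, the angle between $x'$ and $b_m$ is bounded away from $0$ and $\pi$. Let $e$ be the unit vector along the component of $x'$ orthogonal to $b_m$. By \eqref{near}, replacing $b_m$ by $(b_m+se)/\gamma(b_m+se)$ moves it by $s(e+o(1))$ for small $s>0$. This strictly increases $\gamma(x')$. Doing so for every such $m$ makes $F>1$, which proves the claim.

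By Baire's theorem we can choose differentiability points for which none of these countably many functions $F$ equals $1$. Let $x$ be free and $p\in\cN(x)$. For any $B\ni p$ and $B'\ni x$ we have $F\ge1$, and hence $F>1$. So $B$ meets $\cN(\tilde x)$ for some strictly free $\tilde x$. Therefore $p\in\cV$.
\end{proof}

Put $p_m=\nabla\gamma(b_m)=-y_m+o(1)$, so that $p_m\in\Sigma$ and $p_m\cdot b_m=1$. There are $\lambda'_m>0$ with
\[
\sum\lambda'_m=1,\qquad\sum\lambda_m'p_m=0 .
\]
Lemma \ref{lem:simplex}(a), (c) and \eqref{near} give two facts about each terminal $i$.
\begin{enumerate}[label=(V\arabic*)]
\item The set $\cV$ contains a point $d_j+o(1)$ for every $j\ne i$.
\item There are $\rho_1\in(0,\rho_0)$, depending only on $N$, and $N$ strictly free points $x_j$ with margin at least $4\rho_1$, such that any vectors $p^j\in\cN(x_j)$ form a basis in which $p_i$ has positive coordinates.
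\end{enumerate}

\subsection{The two states of an edge}

Fix an edge. We use the subscripts $\pm$ for the objects $n,\Gamma,O,\cV$ and $p=p_i$ of its two ports. Define
\[
G_\pm:=\{\xi\ :\ n_\pm\cdot\xi=-1,\ \ p\cdot\xi\le0\ \ \forall p\in\Gamma_\pm\}.
\]
This is a compact convex set of dimension $N-1$. Its support function is positive outside $\Gamma_\pm$ and negative in the interior of $\Gamma_\pm$, in particular at $\theta$. Let
\begin{equation}\label{A}
A_\pm:=\{\xi\ :\ p\cdot\xi\le h_{G_\pm}(p)\ \ \forall p\in\cV_\pm\}\supset G_\pm .
\end{equation}

By Lemmas \ref{lem:simplex}(a) and \ref{lem:config}(c), $h_{G_\pm}$ vanishes at the $d_j$ and is positive at the other uncovered directions in $\overline{O_\pm}$. By compactness, $h_{G_\pm}\ge-o(1)$ on $\cV_\pm$. Hence $A_\pm$ contains a point $-tn_\pm$ with $t=o(1)$. On the other hand, (V1) and Lemma \ref{lem:simplex}(c) show that
\begin{equation}\label{apex}
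\xi\in A_\pm\ \text{ and }\ p_\pm\cdot\xi\ge-o(1)\qquad\Longrightarrow\qquad|\xi|=o(1).
\end{equation}
So $p_\pm\cdot\xi$ attains its maximum over $A_\pm$ on a compact set of points of size $o(1)$. Let $\xi_\pm^1$ be a maximizer for which $q_\pm\cdot\xi$ is least.

Fix $L>1+5\max\{|\xi|:\xi\in G_+\cup G_-\}$. Translate $G_\pm$, $A_\pm$ and $\xi^1_\pm$ by $\pm Le_1+t_\pm v$, keeping their names. Here $t_\pm=o(1)$ is chosen so that
\[
q_\pm\cdot\xi_\pm^1=g .
\]
Formula \eqref{A} remains valid, and $q_+,q_-$ are bounded above on $G_+\cup G_-$ by a negative constant independent of $H$.

Let $\xi^0_\pm$ maximize $p_\pm\cdot\xi$ on $A_\pm\cap\{q_\pm\cdot\xi\le0\}$. This set contains a convex combination of $\xi^1_\pm$ with a point of $G_\pm$, the latter with weight $O(g)$. By \eqref{apex}, the maximizer exists and $\xi_\pm^0=\pm Le_1+o(1)$. Set
\[
\psi^0_\pm:=p_\pm\cdot\xi^0_\pm,\qquad\psi^1_\pm:=p_\pm\cdot\xi^1_\pm .
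\]
Every maximizer over $A_\pm$ has $q_\pm\cdot\xi\ge g$, so $\psi_\pm^0<\psi^1_\pm$. Moreover, for $k=0,1$,
\begin{equation}\label{cross}
q_\mp\cdot\xi^k_\pm=q_\pm\cdot\xi_\pm^k\mp2g\,e_1\cdot\xi^k_\pm\le g-2g(L-o(1))<0 .
\end{equation}

Finally, let $C=\conv(G_+\cup G_-)$. By the choice of $L$, it has non-empty interior and $h_C=h_{G_\pm}$ on $\cV_\pm$. The next lemma says that the four points $\xi^k_\pm$ are hidden behind $C$ in the directions in which the front will be visible.

\begin{lemma}\label{lem:hidden}
Let $y$ be the node of the edge and $x\in\partial W$. Suppose that $y+x$ is at distance at least $\rho_0$ from $y+v$ and from both endpoints of the edge. Suppose also that $\gamma(y+x-y')\ge1$ for all the terminals and caps $y'$ of the endpoints, and all the guards $y'$ of the edge. Then $p\cdot\xi^k_\pm\le h_C(p)$ for all $p\in\cN(x)$, $k\in\{0,1\}$ and both signs.
\end{lemma}

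\begin{proof}
Fix the sign. If $x\in O_\pm$, then $x$ is free, so $p\in\cV_\pm$ by Lemma \ref{lem:baire}. The inequality follows from $\xi_\pm^k\in A_\pm$.

Otherwise, by compactness and Lemma \ref{lem:config}(c), $x$ and $p$ are within $o(1)$ of a fixed compact set of unit vectors disjoint from $\Gamma_\pm$. Hence $h_{G_\pm}(p)\ge\pm Lp\cdot e_1+c-o(1)$, with $c>0$ independent of $H$. Since $p\cdot\xi^k_\pm=\pm Lp\cdot e_1+o(1)$, the inequality follows.
\end{proof}

Fix an interior point $\xi_*$ of $C$. For a small $t>0$, chosen in the next subsection, put $\tilde\xi=(1-t)\xi+t\xi_*$ and define the two states
\[
P^\pm:=\conv\big(C\cup\{\tilde\xi^1_\pm,\tilde\xi^0_\mp\}\big).
\]
The inequalities of Lemma \ref{lem:hidden} are strict for the points $\tilde\xi^k_\pm$. By \eqref{cross} and the definition of $\xi^0_\mp$, we also have
\begin{equation}\label{safe}
h_{P^\pm}(q_\mp)<0 .
\end{equation}

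\subsection{The target}

Each of the six kinds of ports has a positive \emph{gain} $\lambda_i'(\psi^1-\psi^0)$. Give light edges the scale $s=1$. Give heavy edges a scale $s$ such that $s$ times the least gain exceeds twice the largest gain.

Let $\sigma$ be an orientation of a network $\cG$, and let $w$ be a vertex of $\cG$. If the terminal $i$ of $w$ is the node of an edge of $\cG$, set $\psi_i=s\psi^1$ when the edge points to $w$, and $\psi_i=s\psi^0$ when it does not. Set $\psi_0=p_0\cdot\xi_w$, for a vector $\xi_w$ to be chosen, and $\psi_i=0$ for the other terminals. The \emph{load} of $w$ is
\[
Q_w(\sigma):=\sum_i\lambda_i'\psi_i .
\]
It equals a constant, which we control through $\xi_w$, plus the sum of the scaled gains of the edges pointing to $w$. We can therefore choose $\xi_w$ so that
\begin{equation}\label{load}
Q_w(\sigma)>0\ \text{ if $\sigma$ satisfies $w$},\qquad Q_w(\sigma)<0\ \text{ otherwise}.
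\end{equation}
At a clause, put the threshold between zero and the least gain. At a fork, put it between the larger of the two light gains and their sum. At an idle vertex, make it negative. The vector $\xi_w$ depends only on the parity of $w$, its type and its labelled edges, so it takes finitely many values.

Now fix $t$ so small that the positive loads stay positive when each $\psi^k$ is replaced by $p\cdot\tilde\xi^k$.

Let $\delta>0$ and $\kappa=\delta^2$. The \emph{sites of $\cG$} are the terminals and caps of its vertices and the guards of its edges. Attach to each of them the set $y+\delta C_y$, where
\[
C_y=\begin{cases}
sC&\text{at the node of an edge of $\cG$ with scale $s$},\\
\{\xi_w\}&\text{at the terminal $0$ of $w$},\\
\{-\delta f'_l\}&\text{at the guard of index $l$},\\
\{0\}&\text{at the other sites}.
\end{cases}
\]
Put $\tau=\min_y\tau_{y+\delta C_y}$. With $\beta$ as in Lemma \ref{lem:glue}, define
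\[
u_\cG(x):=\begin{cases}-1&\text{if $|x-w|<\rho_0$ for some vertex $w$ of $\cG$},\\ \beta(\tau(x)-1)-1&\text{otherwise}.\end{cases}
\]
For small $\delta$, \eqref{surround} gives $\tau\le1$ where $\rho_0/2\le|x-w|\le2\rho_0$. So $u_\cG$ is Lipschitz, and property (i) of Proposition \ref{prop:encode} is clear.

If $y$ is the node of an edge of $\cG$, then
\begin{equation}\label{test}
u_\cG(y+v)=0 .
\end{equation}
Indeed, at $y+v$ the guards contribute the value $1+\kappa$ to the minimum defining $\tau$. The node contributes at least $1-\delta s\,h_C(q_+)>1+\kappa$. The other sites contribute more than $1+\kappa$ by Lemma \ref{lem:config}(b).

There are finitely many local arrangements of a network. So, in the arguments by contradiction below, we may keep the local arrangement fixed along a sequence $\delta\to0$. This yields one value of $\delta$ that works for all networks.

\subsection{An admissible orientation gives an initial condition}

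Let $\sigma$ be admissible. Define $\tau^\sigma\le\tau$ in the same way as $\tau$, with $C$ replaced by $P^\pm$ on each edge that points to its port $\pm$. By Lemma \ref{lem:glue},
\[
S_1^+\big(\beta\circ\tau^\sigma-1\big)=\beta\circ(\tau^\sigma-1)-1 .
\]
We show that the right-hand side equals $u_\cG$ for small $\delta$.

\emph{Near a vertex.} By \eqref{load} and the choice of $t$, the set attached to the terminal $i$ of $w$ contains a point $w-b_i+\delta\xi_i$, where $\sum\lambda'_ip_i\cdot\xi_i>0$. Suppose that $\tau^\sigma(w+\delta\zeta)>1$ with $|\delta\zeta|<\rho_0$, along a sequence $\delta\to0$. Then
\[
\gamma\big(b_i+\delta(\zeta-\xi_i)\big)>1\qquad\text{for all }i .
\]
By \eqref{surround}, $\zeta$ stays bounded. Since $\gamma$ is differentiable at $b_i$, any limit of $\zeta$ satisfies $p_i\cdot(\zeta-\xi_i)\ge0$ for all $i$. Summing with the weights $\lambda'_i$ gives a contradiction. Hence $\tau^\sigma\le1$ on $B(w,\rho_0)$.

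\emph{Elsewhere.} Suppose that the two functions differ at a point $x$ outside these balls, along a sequence $\delta\to0$. Then $\tau(x)>1$, and some node $y$, with state $P=P^\pm$, satisfies
\begin{equation}\label{differ}
\tau_{y+\delta sP}(x)<\min\big\{1+\kappa,\ \tau_{y+\delta sC}(x)\big\}.
\end{equation}
If $|x-y-v|\le\rho_0$, then \eqref{surround} for the guards and $\tau(x)>1$ imply $|x-y-v|\le\kappa/c$. By \eqref{safe},
\[
\tau_{y+\delta sP}(x)\ge1-\delta s\,h_P(q_\mp)-O(\delta^2)>1+\kappa ,
\]
which contradicts \eqref{differ}.

Otherwise, $x-y$ converges along a subsequence to a point $\bar x\in\partial W$ that satisfies the hypotheses of Lemma \ref{lem:hidden}. Let $p$ be a maximizer in the definition of $\tau_{y+\delta sC}(x)$. By \eqref{differ}, $h_P(p)>h_C(p)$. In the limit we obtain $\bar p\in\cN(\bar x)$, and one of the four points $\tilde\xi$, with $\bar p\cdot\tilde\xi\ge h_C(\bar p)$. This contradicts the strict form of Lemma \ref{lem:hidden}, and proves (ii).

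\subsection{An initial condition gives an admissible orientation}

Assume that $\|S_1^+u_0-u_\cG\|_\infty<1/2$, and let $E=\{u_0\le-1/2\}$. If $x\in E$, then $S_1^+u_0\le-1/2$ on $x+W$ by \eqref{comp}. So $u_\cG<0$ there, and
\begin{equation}\label{allowed}
\tau<1+\kappa\quad\text{on }(E+W)\setminus\bigcup_{w\in\cG}B(w,\rho_0).
\end{equation}

\emph{Step 1: near a vertex, $E$ lies near the terminals.} In the Euclidean configuration, use Lemma \ref{lem:simplex}(a), (b) to choose one point close to each tip $w+z_j$, at distance greater than $1$ from all sites. We can do so in such a way that, for some $\rho_2>0$, the unit balls around these points cover $\overline{B(w,1+2\rho_2)}$ minus the balls of radius $\rho_1/2$ around the terminals. For small $\eps$ and $\delta$, we have $\tau>1+\kappa$ at these points. By \eqref{allowed} and \eqref{near},
\begin{equation}\label{location}
E\cap\overline{B(w,1+2\rho_2)}\subset\bigcup_iB(w-b_i,\rho_1).
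\end{equation}

\emph{Step 2: constraints at scale $\delta$.} Let $y=w-b_i$. Consider a sequence $\delta\to0$, with arbitrary initial conditions as above, and points $y+\delta\xi\in E\cap B(y,\rho_1)$ for which $p_i\cdot\xi$ is bounded below.

Let $x$ be strictly free, with margin at least $4\delta|\xi|$. For small $\delta$, the only site that can make $\tau<1+\kappa$ at $y+\delta\xi+x$ is $y$. So \eqref{allowed} gives
\[
1+\delta\big(p\cdot\xi-h_{C_y}(p)\big)<1+\delta^2\qquad\text{for }p\in\cN(x).
\]
Applied to the points $x_j$ of (V2), this shows that $\xi$ is bounded. The inequality then applies eventually to each strictly free $x$. Hence every limit $\bar\xi$ satisfies
\[
p\cdot\bar\xi\le h_{C_y}(p)\qquad\text{for all }p\in\cV .
\]
If $C_y$ is a point, (V2) yields $p_i\cdot\bar\xi\le\psi_i$. If the terminal is the port $\pm$ of an edge of $\cG$, then $\bar\xi\in sA_\pm$. In that case
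\begin{equation}\label{read}
p_\pm\cdot\bar\xi\le s\psi^1_\pm,\qquad\text{and}\qquad q_\pm\cdot\bar\xi>0\ \text{ whenever }\ p_\pm\cdot\bar\xi>s\psi_\pm^0 .
\end{equation}

\emph{Step 3: the orientation.} Fix $\eta>0$ such that every negative load is less than $-2\eta$. Call the port $\pm$ of an edge of $\cG$ \emph{active} if $E\cap B(y,\rho_1)$ contains a point $y+\delta\xi$ with $p_\pm\cdot\xi\ge s\psi^0_\pm+\eta$.

For small $\delta$, the two ports of an edge cannot both be active. Otherwise Step 2, \eqref{read} and Lemma \ref{lem:synergy} would give $S_1^+u_0(y+v)\le-1/2$ along a sequence $\delta\to0$. This is incompatible with \eqref{test}.

Orient each edge towards its port $+$ if that port is active, and towards its port $-$ otherwise. This rule commutes with the translations in $\Lambda$, so the resulting orientation $\sigma$ has the invariance stated in (iii). By Step 2, for small $\delta$ every terminal satisfies
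\begin{equation}\label{bound}
w-b_i+\delta\xi\in E\cap B(w-b_i,\rho_1)\quad\Longrightarrow\quad p_i\cdot\xi\le\psi_i+\eta .
\end{equation}

\emph{Step 4: the orientation is admissible.} Suppose that $\sigma$ does not satisfy $w$, so that $Q_w<-2\eta$. Since $\sum\lambda'_i(\psi_i-Q_w)=0$, there is a vector $\zeta$ with $p_i\cdot\zeta=\psi_i-Q_w$ for all $i$. It takes one of finitely many values. Put $w'=w+\delta\zeta$.

Let $D$ be the set of Lemma \ref{lem:barrier} for $p_0,\dots,p_N$ and $\rho=\rho_2$. For small $\delta$, a point $x\in E\cap(w'-D)$ would lie in $\overline{B(w,1+2\rho_2)}$. By \eqref{location}, it would be of the form $w-b_i+\delta\xi$ considered in \eqref{bound}. But then
\[
p_i\cdot(w'-x)=1+\delta\,p_i\cdot(\zeta-\xi)>1 ,
\]
contrary to $w'-x\in D$. Thus $u_0>-1/2$ on $w'-D$, and \eqref{comp} gives $S_1^+u_0(w')>-1/2$. This is impossible, because $u_\cG(w')=-1$. The proof of Proposition \ref{prop:encode} is complete. \qed

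\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:structure}}

Choose a compactly supported Lipschitz function $\chi$ with $\sum_{k\in\Lambda}\chi(\cdot-k)=1$. By Proposition \ref{prop:encode}(i), the functions $\chi\,u_\cG(\cdot+k)$ range over a finite set, which we take as the alphabet. Then $u_\cG=u_\pi$, where $\pi$ is obtained from $\cG$ by a fixed local rule. Periodic networks give periodic patterns, and finite networks give finite patterns.

If $\cG$ has no admissible orientation, then $u_\cG$ is at distance exactly $1/2$ from $\cR_T$. The lower bound is Proposition \ref{prop:encode}(iii), and the constant $-1/2$ is reachable. It remains to construct suitable networks.

Let $F$ be a Boolean formula in conjunctive normal form, with at most three literals per clause. Suppose that its variable--clause incidence graph is drawn in the plane without crossings, and is either finite or doubly periodic.

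A \emph{wire} is a path whose inner vertices, at least one in number, are clauses. When these are satisfied, the wire can point into either of its ends, but not into both. Its two end edges can be labelled independently.

Replace a variable with $k$ occurrences by a circle of $k$ forks joined by $k$ wires. Join each fork by a third wire to a clause vertex that represents the corresponding clause of $F$. At a positive occurrence, the heavy edge of the fork belongs to the wire arriving clockwise. At a negative occurrence, it belongs to the wire arriving anticlockwise.

Each fork needs at least one of its two wires on the circle. By counting, it gets exactly one, and these wires point all clockwise or all anticlockwise. Read the first case as \emph{true}. A fork then needs its third wire exactly when its literal is false. So admissible orientations exist if and only if $F$ is satisfiable, and a periodic one gives a periodic satisfying assignment.

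This graph is planar and has degree at most three, and wires may have any length. Routing its edges on a sufficiently fine honeycomb realizes it as a network in $\mathbb H$. This can be done effectively, and periodically if $F$ is periodic. For finite $F$ it takes polynomial time, by \cite{Va} and a fixed magnification from the square grid to the honeycomb.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given a set of tiles, introduce a variable for each tile and each cell of $\Z^2$. Require that each cell carry at least one tile, and that adjacent cells carry no mismatched pair. This doubly periodic formula is satisfiable if and only if the set tiles the plane: from a satisfying assignment, select the first tile carried by each cell.

Split the long clauses with auxiliary variables, and draw the incidence graph periodically. Replace each crossing by Lichtenstein's gadget \cite{Li}. This is a fixed planar formula whose only effect is to transmit two truth values across each other. We obtain a formula $F$ as above. Place its network in every copy of $\mathbb H$, and apply Proposition \ref{prop:encode}. The last assertion follows from Berger's theorem.
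\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
(i) Let $\cG$ be a finite path of clauses whose ends are very far apart. It has fewer edges than vertices, so it has no admissible orientation. If either end is made idle, an admissible orientation exists, and the target changes only near that end. Every ball of radius $R$ is far from one of the two ends.

(ii) Apply the previous proof to a set of tiles that tiles the plane, but not doubly periodically. An initial condition invariant under a finite-index subgroup of $\Lambda$ would give a periodic admissible orientation, by Proposition \ref{prop:encode}(iii). This would give a doubly periodic tiling.

(iii) Satisfiability of finite planar formulas with at most three literals per clause is NP-complete \cite{Li}. Place the network of such a formula in one copy of $\mathbb H$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:generic} and Corollary \ref{cor:example}}

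\begin{proof}[Proof of Proposition \ref{prop:generic}]
If $\cN(x)$ is a single point for every $x\ne0$, then every boundary point of $\conv\Sigma$ belongs to $\Sigma$, and $H$ is convex. So, for non-convex $H$, there is $v\in\partial W$ such that $\cN(v)$ contains two distinct points. Let $n_\pm$ be their directions. Add to $H$ the homogeneous function equal to $t|p-n_+|^2|p-n_-|^2$ on the unit sphere. The sum satisfies \eqref{H2} for every $t>0$, which proves density.

If $H$ is $C^2$ on the sphere, then after this perturbation the two zeros of $H(p)-p\cdot v$ on the sphere are non-degenerate minima. For $\tilde H$ and $\tilde v$ close to $H$ and $v$, the function $\tilde H(p)-p\cdot\tilde v$ has a unique local minimum near each $n_\pm$, and is positive away from these points. The gradients of the two minimum values with respect to $\tilde v$ are close to $-n_\pm$, which are linearly independent. By the implicit function theorem, $\tilde v$ can be chosen so that both values vanish. Hence \eqref{H2} persists.
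\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:example}]
On any great circle, $H=1+af$, where $f$ is a trigonometric polynomial of degree at most $k$ with $|f|\le1$. Bernstein's inequality gives \eqref{H1} with $\eps=a(k+1)$. For $|j|\le k$ we have the Fourier expansion
\[
j^2-1=\frac{k^2}3-1+\frac{2k^2}{\pi^2}\sum_{l\ne0}\frac{(-1)^l}{l^2}e^{il\pi j/k}.
\]
The absolute values of its coefficients add up to $k^2-1$, so $|f+f''|\le k^2-1$. If $a\le1/(k^2-1)$, then $1+a(f+f'')\ge0$ on every great circle. Thus $H$ is convex, and Remark \ref{rmk:convex} applies.

Let $a>1/(k^2-1)$. With $p_1+ip_2=re^{i\phi}$ and $|p|=1$, we maximize
\[
\frac{p_1}{H(p)}=\frac{r\cos\phi}{1+ar^k\cos k\phi},
\]
and call the maximum $m$. Since $ak<1$, every maximizer has $r=1$. By the periodicity of $\cos k\phi$, it has $|\phi|\le\pi/k$. It does not have $\phi=0$, because $ak^2>1+a$. Finally, it solves $\sin\phi=mak\sin k\phi$. This equation has at most one solution in $(0,\pi/k]$, where $\sin k\phi/\sin\phi$ is strictly decreasing. By symmetry there are exactly two maximizers, so \eqref{H2} holds with $v=e_1/m$.
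\end{proof}

\section{Conclusions and open questions}\label{sec:concl}

In dimension at least three, the interior ball characterization of \cite{EZ2} depends on convexity in an essential way. For homogeneous Hamiltonians close to $|p|$, convexity makes reachability a local property, while a double tangent lets it express arbitrary tiling problems. The non-convexity can be arbitrarily small. Its size affects only the fine scale of the alphabet.

\textbf{Open questions.} The following cases are not covered by the proof.
\begin{enumerate}
\item Is reachability undecidable for Hamiltonians close to $|p|$ when $N=2$? The construction needs a simplex whose tips are all close to its circumcentre, and a triangle cannot have this property.
\item Can \eqref{H2} be replaced by non-convexity alone? A typical remaining case is a Wulff shape whose only singularities are conical points.
\item Does Theorem \ref{thm:main} hold for non-convex Hamiltonians far from $|p|$? Fronts from distant seeds may then interact, and Lemma \ref{lem:glue} is no longer available.
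\end{enumerate}

\end{document}
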